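# Distilling in Circles: On-Policy Distillation into Neural Networks Need Not Converge, Even from a Realisable Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation trains a student to match a teacher on the states that the student itself visits. The update is not a gradient field, yet it converges for tabular students, and one might expect the same whenever the student can represent the teacher exactly. We show that this is false for neural networks, with no rewards and for both directions of the KL divergence. For deep tanh students and almost every realisable teacher, the update can locally approximate *any* vector field, arbitrarily close to the teacher and in an environment where teacher-driven distillation converges. The failure does not need a bad loss landscape. A wide, randomly initialised two-layer linear network learns the teacher exponentially fast under every fixed control policy with the usual cross-entropy loss. When it collects its own data, it can be made to trace *any* prescribed loop of policies forever, while its training loss stays arbitrarily small. Among students with linear logits, those that never cycle are exactly those trained by mirror descent up to a change of time.

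## 1 Introduction

Strong policies are expensive to train, so reusing them has become a standard part of reinforcement learning. Distillation does this by fitting a student to the action distributions of a teacher [18]. It is often the student that generates the trajectories, so that it is corrected in the states it actually reaches [17]. This choice is used to accelerate new agents [19] and to post-train language models [1].

Czarnecki et al. [6] observed that the student-driven update is in general not the gradient of any function. They proved that it nevertheless converges for tabular students. They also gave an oscillating example, which uses rewards and a teacher that distinguishes states the student cannot. They left the role of the function approximator open. Cheng and Boots [4] showed that the last iterate of value aggregation, a related method, can fail to converge, and several recent papers study the dynamics of on-policy distillation [12, 21, 25, 26]. Closest to us, Zhao et al. [26] prove a finite-time recovery bound for a teacher that shares the student's architecture and lies near its initialisation.

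The basic question has remained open. Suppose that there are no rewards and that the teacher is one of the networks the student can become. All per-state losses then have a common minimiser, and the control policy only changes their weights. Does the student converge, at least when ordinary supervised training would? We show that it need not.

Section 3.1 describes exactly which update fields an environment can produce, for any architecture. Section 3.2 shows that for deep tanh networks these are, locally, all vector fields. Section 4.1 gives a necessary and sufficient condition for students with linear logits to be free of cycles. Section 4.2 contains our main result, Theorem 4: a two-layer linear network, trained from a random initialisation by gradient flow or by stochastic gradient descent, can follow any loop forever. Table 1 collects the results.

Several ideas come from elsewhere. Tsitsiklis and Van Roy [22] built a nonlinear approximator on which on-policy temporal difference learning diverges. Shumailov et al. [20] showed that training can be manipulated by reordering correct data. Gunasekar et al. [9] noted that arbitrary residuals can steer a matrix factorisation through commutators. The link between parametrisations and mirror descent is developed in [2, 10, 13]. Our difficulty is that the residuals cannot be chosen, since every label is correct, and that the data come from one fixed environment which sees only sampled actions.

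## 2 Preliminaries

There are $k+1$ actions. We take logits to be centred, and identify centred logits with $\mathbb R^k$ through an orthonormal basis. This loses nothing, because a common shift of the logits changes no policy and receives no gradient.

An MDP has finitely many states, episodes $\tau$ of bounded length, and no rewards. Each state $s$ shows an observation $x(s)\in\mathbb R^d$. The student is $\pi_\theta(s)=\operatorname{softmax}f_\theta(x(s))$, where $f$ is smooth and $\theta\in\mathbb R^n$. The teacher is always *realisable*, meaning $\pi=\pi_{\theta^*}$.

The loss $\ell(z,z^*)$ between student logits $z$ and teacher logits $z^*$ is either the forward divergence $\mathrm{KL}(\pi\|\pi_\theta)$, which has the same gradient as the cross entropy, or the reverse divergence $\mathrm{KL}(\pi_\theta\|\pi)$. Their gradients in $z$ are $\operatorname{softmax}z-\operatorname{softmax}z^*$ and $F(z)(z-z^*)$. Here $F(z)=\operatorname{diag}(p)-pp^\top$ with $p=\operatorname{softmax}z$, and $F(z)$ is positive definite on centred logits. Both losses satisfy

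$$\langle\nabla\ell(z,z^*),z-z^*\rangle>0\ \text{ for }z\ne z^*,\qquad \nabla\ell(z^*+e,z^*)=F(z^*)e+O(\|e\|^2).\tag{1}$$

Results hold for both unless we say otherwise. We write $\ell_\theta(x)=\ell(f_\theta(x),f_{\theta^*}(x))$ and $G_\theta(x)=\nabla_\theta\ell_\theta(x)$. Appendices A and B contain the proofs.

**Table 1.** Student-driven distillation from a realisable teacher, without rewards. The theorems state the conditions on dimensions.

| Student | Behaviour | Source |
|---|---|---|
| Tabular | converges | [6] |
| Linear logits, mirror geometry | bounded trajectories converge | Theorem 3 |
| Linear logits, any other geometry | can cycle | Theorem 3 |
| Infinitely wide two-layer linear, two actions | converges | Proposition 1 |
| Wide two-layer linear, three or more actions | can trace any loop forever | Theorem 4 |
| Tanh network of any depth | can locally follow any vector field | Theorem 2 |

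## 3 Policy distillation into neural networks

We study the update

$$\dot\theta=-g(\theta),\qquad g(\theta)=\mathbb E_{q_\theta}\Big[\sum_{t=1}^{|\tau|}G_\theta(x(\tau_t))\Big],\tag{2}$$

where $q_\theta$ is the control policy. Distillation is *teacher-driven* if $q_\theta=\pi$. We call it *student-driven* if $q_\theta=(1-\beta)\pi_\theta+\beta\pi$, for a $\beta\in[0,1)$ that is fixed throughout. The usual on-policy method has $\beta=0$. Our results hold for every $\beta<1$, so mixing in teacher actions does not remove the problem.

The *training loss* is the average loss per visited state,

$$\bar\ell(\theta)=\mathbb E_{q_\theta}\Big[\sum_t\ell_\theta(x(\tau_t))\Big]\Big/\,\mathbb E_{q_\theta}|\tau|.$$

### 3.1 Control policy

For $\rho\in(0,\infty]$, let $C_\rho(\theta)$ be the closure of the set of non-empty positive combinations of the vectors $G_\theta(x)$ with $\ell_\theta(x)<\rho$. In every MDP we have $g(\theta)\in C_\infty(\theta)$. Under student control this is, up to approximation and scale, the only constraint.

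**Theorem 1.** *Let $\Theta\subset\mathbb R^n$ be a compact set on which different parameters give different functions $f_\theta$. Let $\Gamma$ be a continuous vector field on $\Theta$ with $\Gamma(\theta)\in C_\rho(\theta)$. For every $\varepsilon>0$ there are a deterministic MDP and a constant $T>0$ such that student-driven distillation satisfies*

$$\|g(\theta)/T-\Gamma(\theta)\|\le\varepsilon\quad\text{and}\quad\bar\ell(\theta)\le\rho+\varepsilon\qquad\text{for all }\theta\in\Theta.$$

The constant $T$ only rescales the learning rate. In the construction, the first actions of an episode reveal roughly where the student is, and they determine which states come next. Observations are repeated, but they can be perturbed to be pairwise distinct with an arbitrarily small effect on the estimates. None of our examples therefore depends on partial observability.

It remains to see how large the cones are. They are enlarged by observations on which the student is already almost right.

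**Lemma 1.** *Suppose that $f_\theta(x)=f_{\theta^*}(x)$ and that $\partial_x(f_\theta-f_{\theta^*})$ has rank $k$ at $x$. If $\langle w,G\rangle\ge0$ for all $G\in C_\rho(\theta)$, then the derivative $\partial_wf_\theta(x)$ in the parameter direction $w$ is zero.*

On opposite sides of such a point the teacher asks for opposite small corrections. An environment can choose one side and repeat it.

### 3.2 Deep students

Let $f_\theta$ be a fully connected tanh network with biases and a linear output layer. Assume that it has at least one hidden layer, that all hidden widths are at least $k$, and that $d\ge k+1$. Its *symmetries* are the permutations and sign changes of hidden units.

**Theorem 2.** *For almost every teacher $\theta^*$ there are an open set $\mathcal R\subset\mathbb R^n$ and a ball $\mathcal N$ centred at $\theta^*$ with the following properties. The set $\mathcal R$ contains almost every student that agrees with the teacher on at least one observation, and $\theta^*$ lies in its closure.*

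*Moreover, let $\Theta\subset\mathcal R$ be compact, with no two points related by a symmetry. For every continuous vector field $v$ on $\Theta$ and every $\varepsilon>0$ there are an MDP and a $T>0$ such that:*

*(i) student-driven distillation has $\|\dot\theta/T-v(\theta)\|\le\varepsilon$ and $\bar\ell(\theta)\le\varepsilon$ on $\Theta$;*

*(ii) teacher-driven distillation converges exponentially fast to $\theta^*$ from every point of $\mathcal N$.*

For example, $v$ may point directly away from the teacher. It may also trap the student permanently.

**Corollary 1.** *For almost every teacher and every neighbourhood of it, there are an MDP and a non-empty open set of initial parameters in that neighbourhood from which teacher-driven distillation converges to the teacher, while student-driven distillation circulates forever and does not converge.*

A local guarantee such as that of [26] must therefore depend on the environment. No distance to the teacher is small enough for all MDPs.

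## 4 Policy distillation into linear networks

One could blame Theorem 2 on the loss landscape of a deep network. To exclude this explanation we turn to students with logits $Zx$, where $Z\in\mathbb R^{k\times d}$. The teacher is $Z^*$, and we write $E=Z-Z^*$. In this section $G_Z(x)=\nabla\ell(Zx,Z^*x)x^\top$, $g(Z)$ and $C_\rho(Z)$ are all taken with respect to $Z$.

The parametrisation or optimiser enters through a *geometry*, which is a smooth field $K_Z$ of symmetric positive definite operators on $\mathbb R^{k\times d}$:

$$\dot Z=-K_Z\,g(Z).\tag{3}$$

Under a fixed control policy, (3) is a Riemannian gradient flow and cannot cycle.

### 4.1 Using mirror descent

Let $\Omega$ be the open set of those $Z$ for which $x\mapsto(Zx,Z^*x)$ maps onto $\mathbb R^{2k}$.

**Lemma 2.** *For $Z\in\Omega$ and every $\rho>0$, the cone $C_\rho(Z)$ is the whole half-space $\{G:\langle G,E\rangle\ge0\}$.*

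An environment can thus produce any velocity $v$ with $\omega(v)\le0$, where $\omega$ is the one-form

$$\omega_Z(v)=\langle K_Z^{-1}E,v\rangle.\tag{4}$$

Carathéodory met this situation in thermodynamics [3]. If $\omega$ is locally a multiple of the differential of a function, then that function changes monotonically. Otherwise the constraint can be circumvented by small loops. Applying this to all teachers at once gives an exact criterion.

**Theorem 3.** *Let $d\ge2k$ and $kd\ge3$. For student-driven distillation (3), the following are equivalent.*

*(a) $K_Z=\lambda(Z)\,\nabla^2\Phi(Z)^{-1}$ for some smooth functions $\Phi$ and $\lambda>0$. That is, (3) is mirror descent up to a change of time.*

*(b) For every teacher and MDP, the policy along every bounded trajectory converges to the teacher in all reachable states.*

*(c) No teacher and MDP give a non-constant periodic orbit.*

*The implication from (a) to (b) holds for all $k$ and $d$.*

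The case $K=I$ covers tabular students and students that train only their last layer.

### 4.2 Using two layers

Now let $Z=UV$ with $U\in\mathbb R^{k\times m}$ and $V\in\mathbb R^{m\times d}$, and train both factors by (2). Their entries are initialised independently from $N(0,\alpha/m)$, for a fixed $\alpha>0$. As the width $m$ grows, $Z(0)\to0$ and the dynamics become (3) with

$$K_ZG=PG+GQ,\qquad P=(\alpha^2I+ZZ^\top)^{1/2},\qquad Q=(\alpha^2I+Z^\top Z)^{1/2}.\tag{5}$$

This form of the dynamics appears in Tu et al. [23]. We derive the version we need in Lemma 5. By the standards of supervised learning, this student is very well behaved.

**Proposition 1.** *(a) Let $m\ge k+d$ and use the forward KL. Almost surely, in every MDP and for every control policy that does not depend on the student, the loss converges to zero exponentially fast.*

*(b) With two actions, student-driven distillation in the geometry (5) converges to the teacher in all reachable states of every MDP.*

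A third action changes the picture completely.

**Theorem 4.** *Let $k\ge2$ and $d\ge2k+1$, and let $Z^*$ be any teacher of rank $k$. Let $Z^\circ:\mathbb R\to\mathbb R^{k\times d}$ be any continuous $1$-periodic path with $Z^\circ(0)=0$, and let $\varepsilon>0$. There is a deterministic MDP, independent of the width and the initialisation, with the following properties.*

*(i) With probability tending to $1$ as $m\to\infty$, student-driven distillation satisfies*

$$\|Z(t)-Z^\circ(\nu(t))\|\le\varepsilon\quad\text{and}\quad\bar\ell(Z(t))\le\varepsilon\qquad\text{for all }t\ge0,$$

*where $\nu$ is continuous and non-decreasing, $\nu(0)=0$ and $\nu(t)\to\infty$.*

*(ii) The same holds for stochastic gradient descent with one sampled episode per step and deterministic step sizes with $\sum_j\eta_j=\infty$, at the times $t_j=\sum_{i<j}\eta_i$. The probability tends to $1$ as $m\to\infty$ and $\sum_j\eta_j^2\to0$.*

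Three actions and five input features suffice. If $Z^\circ$ runs from $0$ to $Z^*$ and back, the student learns the teacher to accuracy $\varepsilon$, returns to within $\varepsilon$ of the uniform policy, and repeats this forever. If $Z^\circ$ passes through $-100Z^*$, the student periodically reverses the teacher's preferences. Every label it receives is correct, and its training loss stays below $\varepsilon$ throughout.

## 5 Conclusions

The convergence of student-driven distillation for tabular policies does not extend to neural networks. Realisability, overparametrisation, small steps and convergence under every fixed control policy are not enough, even together. For linear logits, the property that matters is mirror descent structure. Convergence proofs for the networks studied here must therefore assume something about the environment, or change the update. The correction term of [6], for instance, restores a gradient field and so excludes cycles.

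These are worst-case results. Our environments are designed against the student, and we give no bound on their episode length. We also need more input dimensions than actions, with observations free to range over $\mathbb R^d$, so the theorems do not apply directly to language models. It remains open how strong the effect is at short horizons, and which natural environments rule it out.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

**Lessons.** A *lesson* is a non-empty finite list of observations with positive rational weights. Its gradient is the weighted sum of the vectors $G_\theta(x)$. For each $\theta\in\Theta$ there is a lesson whose observations all have loss below $\rho$, and whose gradient is at distance less than $\varepsilon/2$ from $\Gamma(\theta)$. Both properties persist on a neighbourhood of $\theta$.

Cover $\Theta$ by finitely many such neighbourhoods $O_j$, and let $\Gamma_j(\theta)$ be the gradient of lesson $j$. Let $r>0$ be a Lebesgue number of the cover. For each $\hat\theta\in\Theta$, fix $j(\hat\theta)$ such that $O_{j(\hat\theta)}$ contains all points of $\Theta$ at distance less than $r$ from $\hat\theta$.

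**Probes.** Since $\beta<1$, any two points of $\Theta$ give different control policies on some observation. The pairs at distance at least $r$ form a compact set. Hence there are finitely many observations, which we call *probes*, and a $\kappa>0$ such that the vector $p(\theta)$ of action probabilities of $q_\theta$ on the probes satisfies

$$\|\theta-\theta'\|\ge r\ \Longrightarrow\ \|p(\theta)-p(\theta')\|\ge\kappa.$$

**The MDP.** States are action histories, so transitions are deterministic. An episode first shows each probe $N$ times. Let $\hat p$ be the resulting action frequencies, and let $\hat\theta$ be a fixed choice of minimiser of $\|p(\cdot)-\hat p\|$ over $\Theta$. The episode then shows lesson $j(\hat\theta)$, repeating an observation of weight $w$ exactly $Tw$ times, and ends. Here $T$ is a multiple of the denominators of all the weights.

**The estimates.** If $\|\hat p-p(\theta)\|<\kappa/2$, then $\|p(\hat\theta)-p(\theta)\|<\kappa$, and so $\theta\in O_{j(\hat\theta)}$. By Chebyshev's inequality this fails with probability $O(1/N)$, uniformly in $\theta$. The losses and gradients of the finitely many observations used are bounded on $\Theta$. Therefore $g(\theta)/T=\mathbb E\,\Gamma_{j(\hat\theta)}(\theta)+O(N/T)$, and

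$$\|g(\theta)/T-\Gamma(\theta)\|\le\varepsilon/2+O(1/N)+O(N/T).$$

Every lesson has length of order $T$, so also $\bar\ell(\theta)\le\rho+O(1/N)+O(N/T)$. Take $N$ large, and then $T$ large. ∎

### A.2 Proof of Lemma 1

Let $D=\partial_x(f_\theta-f_{\theta^*})(x)$ and $y\in\mathbb R^d$. For small $t$ of either sign, the observation $x+ty$ has loss below $\rho$. By (1),

$$0\le\langle w,G_\theta(x+ty)\rangle=t\,\big\langle F(f_{\theta^*}(x))Dy,\ \partial_wf_\theta(x)\big\rangle+O(t^2).$$

The coefficient of $t$ therefore vanishes for all $y$. Since $FD$ maps onto $\mathbb R^k$, we get $\partial_wf_\theta(x)=0$. ∎

### A.3 Proof of Theorem 2

We use Fefferman's identifiability theorem [7], in the form stated in [24]. Call a tanh network *generic* if:

- in each layer the biases are non-zero and have distinct absolute values;
- all weights are non-zero;
- no ratio of two different entries in one column of a weight matrix with $D$ rows is a fraction with denominator at most $100D^2$.

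The theorem says that two generic networks with the same input–output map differ by a symmetry. It is stated with a final tanh, which does not matter because tanh is injective. Generic parameters form an open set of full measure.

**Step 1: for almost every $\theta$, the $n$ functions $\partial_{\theta_i}f_\theta$ are linearly independent.** This holds for every input dimension. By analyticity, the dimension of their span takes its maximum on an open set of full measure. Suppose that this maximum is below $n$. Near a generic point of that set, the spaces $\{w:\partial_wf_\theta\equiv0\}$ then form a smooth non-zero distribution. An integral curve of a non-vanishing section gives infinitely many generic networks with the same map. This is impossible, since there are finitely many symmetries.

**Step 2: one good triple.** Let $\mathcal M$ be the set of triples $(\theta,\theta^*,x)$ with $f_\theta(x)=f_{\theta^*}(x)$. Let $\Delta$ be the Jacobian determinant of $f_\theta-f_{\theta^*}$ with respect to $x_2,\dots,x_{k+1}$. Call a triple *good* if $\Delta\ne0$ and there is no $w\ne0$ for which $\partial_wf_\theta$ vanishes on the set $\{f_\theta=f_{\theta^*}\}$ near $x$.

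At a good triple, Lemma 1 shows that the dual cone of $C_\rho(\theta)$ is $\{0\}$. By the bipolar theorem [16], $C_\rho(\theta)=\mathbb R^n$ for every $\rho$.

To construct a good triple, set the student's weights on the inputs $x_2,\dots,x_d$ to zero. Choose the remaining one-input network $(f_1,\dots,f_k)$ so that it has the independence property of Step 1 and every $f_j'(0)\ne0$. Then

$$\partial_wf_\theta(x)=h_1(x_1)+\sum_{i=2}^dx_i\,h_i(x_1).$$

Here $h_1$ is the derivative of the one-input network along its own part of $w$. For $i\ge2$, $h_i$ is its derivative with respect to the first-layer biases, in the direction given by the part of $w$ on the weights of $x_i$. Every $h_i$ is analytic on $\mathbb R$, and they all vanish only if $w=0$.

Let $\operatorname{th}$ be tanh composed with itself once per hidden layer. It is odd and analytic with positive derivative, and $\operatorname{th}(\infty)-\operatorname{th}(u)$ is asymptotic to a positive multiple of $e^{-2u}$. Pick $0<t_1<\dots<t_k$ so small that no $f_j'$ vanishes on $[0,t_k]$. Using $k$ parallel chains of units, let the teacher have outputs

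$$f_j(0)+a_j\operatorname{th}(x_{j+1}),\qquad a_j=\frac{f_j(t_j)-f_j(0)}{\operatorname{th}(\infty)}\ne0 .$$

The two networks agree at $x=0$, and $\Delta\ne0$ there. Near $0$ they agree exactly when

$$x_{j+1}=\psi_j(x_1):=\operatorname{th}^{-1}\!\Big(\frac{f_j(x_1)-f_j(0)}{a_j}\Big),\qquad j=1,\dots,k.$$

The function $\psi_j$ is analytic on $[0,t_j)$, and $\psi_j(x_1)\sim\frac12\log\frac1{t_j-x_1}$ as $x_1\uparrow t_j$.

Suppose that $\partial_wf_\theta$ vanishes on this set near $0$. The coordinates $x_i$ with $i>k+1$ are free, so $h_i\equiv0$ for those $i$. By analytic continuation,

$$h_1+\sum_{j=1}^k\psi_jh_{j+1}=0\quad\text{on }[0,t_1).$$

If $h_2\not\equiv0$, one component of this identity expresses $\psi_1$ as a quotient of functions analytic near $t_1$. Such a quotient has a finite limit or a pole, so it cannot grow logarithmically. Hence $h_2\equiv0$, and the identity extends to $[0,t_2)$. Repeating the argument gives $h_3\equiv\dots\equiv h_{k+1}\equiv0$, and then $h_1\equiv0$. Thus $w=0$, and the triple is good.

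**Step 3: almost all triples are good.** Solving for the student's output bias identifies $\mathcal M$ analytically with a Euclidean space. Where $\Delta\ne0$, the set $\{f_\theta=f_{\theta^*}\}$ is locally a graph over the other $d-k$ inputs. By implicit differentiation, each Taylor coefficient at $x$ of $\partial_{\theta_i}f_\theta$ along this graph is an analytic function on $\mathcal M$ divided by a power of $\Delta$.

A triple with $\Delta\neq0$ is good exactly when the matrix of these coefficients has rank $n$. Take an $n\times n$ minor that is non-zero at the triple of Step 2, and multiply it by a high power of $\Delta$. This gives an analytic function $\Psi\not\equiv0$ on $\mathcal M$ such that every triple with $\Psi\ne0$ is good. The zero set of $\Psi$ has measure zero.

For a given $\theta^*$, let $\mathcal R$ be the set of generic $\theta$ for which some $x$ gives a triple in $\mathcal M$ with $\Psi\ne0$. It is open by the implicit function theorem.

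Consider the projection $(\theta,\theta^*,x)\mapsto(\theta,\theta^*)$ on $\mathcal M$. By Sard's theorem [8], almost every pair is a regular value. Near a regular point the map is a coordinate projection. By Fubini's theorem, $\{\Psi=0\}$ therefore has measure zero within the fibre of almost every pair. So for almost every $\theta^*$, almost every $\theta$ with a non-empty fibre lies in $\mathcal R$.

For almost every $\theta^*$, the function $\Psi$ is also not identically zero on the slice of $\mathcal M$ with that teacher. It is then non-zero at points of the slice arbitrarily close to $(\theta^*,\theta^*,0)$. Such points persist under small changes of $\theta$, and generic $\theta$ are dense. Hence $\theta^*\in\overline{\mathcal R}$.

**Step 4: the MDP.** By Step 1, for almost every $\theta^*$ there is a finite set $X_*$ of observations on which the parameter Jacobian at $\theta^*$ is injective. By (1), $L_*(\theta)=\sum_{x\in X_*}\ell_\theta(x)$ has a positive definite Hessian at $\theta^*$. Let $\mathcal N$ be a closed ball around $\theta^*$ on which the Hessian stays positive definite.

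Apply the construction of Theorem 1 to $\Theta\cup\{\theta^*\}$, with $\Gamma=-v$ on $\Theta$, $\Gamma(\theta^*)=0$, $\rho=\varepsilon/2$ and accuracy $\varepsilon/2$. The functions $f_\theta$ for $\theta\in\Theta$ are distinct by Fefferman's theorem. They differ from $f_{\theta^*}$ because their cones are non-zero. This gives (i).

The point $\theta^*$ is isolated in this set, and every lesson has zero gradient there. We may therefore assign it the lesson $X_*$ with unit weights. Under teacher control that lesson is shown with probability $1-O(1/N)$. So the teacher-driven loss, divided by $T$, is within $O(1/N)+O(N/T)$ of $L_*$ in $C^2(\mathcal N)$. For large $N$ and $T/N$ it is strongly convex on $\mathcal N$, and its gradient vanishes at $\theta^*$. Along its gradient flow $\|\theta-\theta^*\|$ decays exponentially, which gives (ii). ∎

### A.4 Trapping a loop, and proof of Corollary 1

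**Lemma 3.** *Let $c$ be a non-constant periodic orbit of a smooth vector field $u$ defined near it in $\mathbb R^n$. By changing $u$ only near a chosen short arc of $c$, and not on $c$ itself, one can obtain a smooth field $v$ with the following property.*

*For every $\varepsilon>0$ there are $\delta>0$ and compact neighbourhoods $\mathcal T'\subset\operatorname{int}\mathcal T$ of $c$, both within distance $\varepsilon$ of $c$, as follows. Let $Y$ be a piecewise $C^1$ path that starts in $\mathcal T'$ and satisfies $\|\dot Y-v(Y)\|\le\delta$ while it is in $\mathcal T$. Then $Y$ stays in $\mathcal T'$, and $\|Y(t)-c(\phi(t))\|\le\varepsilon$ for a phase $\phi$ with $\dot\phi\ge1/2$. Every smooth field within $\delta$ of $v$ on $\mathcal T$ has a non-constant periodic orbit.*

*Proof.* Take tubular coordinates $(\phi,y)$, with $\phi$ on a circle and $y\in\mathbb R^{n-1}$, in which $c(\phi)=(\phi,0)$. Along $u$ we have $\dot\phi=1+O(\|y\|)$ and $\|\dot y\|\le L\|y\|$ for some $L$. Let $\chi(\phi)\ge0$ be smooth, supported on the chosen arc, and of mean $1$. Put $\mu=2L+4$ and

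$$v=u-2\mu\chi(\phi)\,y\cdot\partial_y,\qquad r(\phi)=\exp\Big(\mu\int_0^\phi(1-\chi)\Big).$$

The function $r$ is periodic. Let $\mathcal T=\{\|y\|\le\kappa r(\phi)\}$ and $\mathcal T'=\{\|y\|\le\kappa r(\phi)/2\}$. For small $\kappa$ and $\delta$, the path has $\dot\phi\in[1/2,2]$ in $\mathcal T$. In $\mathcal T\setminus\mathcal T'$,

$$\frac{d}{dt}\log\frac{\|y\|}{r(\phi)}\le L-\mu\dot\phi+\mu\chi(\phi)(\dot\phi-2)+O(\delta/\kappa)\le-2+O(\delta/\kappa).$$

This is negative for small $\delta$, so the path cannot leave $\mathcal T'$. For a smooth field within $\delta$ of $v$, the first-return map sends the disc $\mathcal T'\cap\{\phi=0\}$ continuously into itself. It has a fixed point by Brouwer's theorem. ∎

To prove Corollary 1, choose a small ball inside $\mathcal R$, $\mathcal N$ and the given neighbourhood, containing no two points related by a symmetry. Let $u$ be a rotation with a circular orbit in the interior of this ball. Apply Lemma 3, and then apply Theorem 2 to $v$ on $\mathcal T$ with accuracy $\delta$. Every initial point in $\operatorname{int}\mathcal T'$ has the required behaviour. ∎

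## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 2

By (1), $C_\rho(Z)$ lies in the half-space. By the bipolar theorem, it suffices to show that every $W$ in the dual cone is a non-negative multiple of $E$.

The matrix $E$ has rank $k$, so Lemma 1 gives $Wx=0$ on $\ker E$. Thus $W=ME$ for some $k\times k$ matrix $M$. Since $Z\in\Omega$, for any $z^*$, $e$ and $t$ there is an $x$ with $Z^*x=z^*$ and $Ex=te$. Letting $t\to0$ in $\langle W,G_Z(x)\rangle\ge0$ gives

$$\langle F(z^*)e,Me\rangle\ge0.$$

Let $\operatorname{softmax}z^*$ tend to the uniform distribution on two actions $a,b$. Then $F(z^*)\to u_{ab}u_{ab}^\top/4$, where $u_{ab}$ is the difference of the indicator vectors of $a$ and $b$. Hence $\langle u_{ab},e\rangle\langle M^\top u_{ab},e\rangle\ge0$ for all $e$. This forces $M^\top u_{ab}=c_{ab}u_{ab}$ with $c_{ab}\ge0$.

For three distinct actions, the relation $u_{ab}+u_{bb'}=u_{ab'}$ forces the three constants to be equal. So all the $c_{ab}$ coincide. The vectors $u_{ab}$ span the centred logits, and therefore $M=cI$ with $c\ge0$. ∎

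### B.2 Admissible curves

Call a piecewise smooth curve *admissible* if all its one-sided velocities satisfy $\omega(\dot c)<0$. The next lemma is a form of Carathéodory's theorem [3].

We derive it from Chow's theorem [5, 14]. This says that if smooth vector fields and their Lie brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward arcs of these fields.

**Lemma 4.** *If $\omega\wedge d\omega$ vanishes nowhere on a connected open set, then any point of that set can be joined to any other by an admissible curve inside it.*

*Proof.* Choose a smooth field $X_0$ with $\omega(X_0)=-1$. The fields $X_i=\partial_i+\omega(\partial_i)X_0$ span $\ker\omega$. At each point, $\omega([X_i,X_j])=-d\omega(X_i,X_j)$ is non-zero for some $i,j$. So Chow's theorem applies to the $X_i$.

Given a target $b$, let $b'=b-sX_0(b)$ for a small $s>0$. The segment to $b$ from any point near $b'$ is admissible. Join the starting point to $b'$ by arcs of the fields $\pm X_i$, and then replace these fields by $\pm X_i+\eta X_0$. For small $\eta>0$ the new curve is admissible and ends near $b'$. Finish with the segment to $b$. ∎

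We also use a standard *smoothing step*. Admissibility is an open condition and is convex in the velocity, so the corners of an admissible curve can be rounded. In dimension at least $3$, a $C^1$-small perturbation then makes a closed curve embedded [11]. Both operations can leave a short embedded smooth arc unchanged.

### B.3 Proof of Theorem 3

**(a) implies (b).** This is the usual argument for mirror descent [15]. The Bregman divergence

$$D(Z)=\Phi(Z^*)-\Phi(Z)+\langle\nabla\Phi(Z),E\rangle$$

has gradient $\nabla^2\Phi(Z)E$. Hence $\dot D=-\lambda\langle E,g(Z)\rangle\le0$ by (1). By LaSalle's principle, a bounded trajectory approaches the set where $\langle E,g(Z)\rangle=0$. Every reachable state is visited with positive probability. On that set, (1) therefore gives $Ex(s)=0$ for all reachable $s$.

**(b) implies (c).** A periodic orbit is bounded. By (b) and periodicity, it agrees with the teacher in all reachable states at all times. Thus $g=0$ along it, and it is constant.

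**(c) implies (a).** For a constant matrix $A$, define the one-form $\omega^A_Z(v)=\langle K_Z^{-1}A,v\rangle$. We first show that $\omega^A\wedge d\omega^A\equiv0$ for every $A$.

Suppose that this fails for some $A$ at some $Z_0$. Failure is an open condition and $d\ge2k$, so we may assume that the $2k$ rows of $Z_0$ and $A$ are independent. Take $Z^*=Z_0-A$, so that $Z_0\in\Omega$. At $Z_0$ we have $\omega=\omega^A$. We also have $d\omega=d\omega^A$ there, because differentiating $E$ contributes $\sum_{i,j}(K^{-1})_{ij}\,dZ_j\wedge dZ_i=0$. Thus $\omega\wedge d\omega\ne0$ on a ball in $\Omega$.

Lemma 4 and the smoothing step give a smooth embedded closed admissible curve in this ball. Extend its velocity to a field $u$, and let $v$ be given by Lemma 3. On a thin tube $\omega(v)<0$, so $-K_Z^{-1}v\in C_\infty(Z)$ by Lemma 2. Theorem 1 gives an MDP with $\|-K_Zg/T-v\|\le\delta$ on the tube. By Lemma 3 this MDP has a non-constant periodic orbit, which contradicts (c).

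Now let $\omega_1,\dots,\omega_{kd}$ be the forms $\omega^A$ for a basis of matrices $A$. They form a basis of each cotangent space. From $\omega_i\wedge d\omega_i=0$ we get

$$d\omega_i=\sum_{j\ne i}b_{ij}\,\omega_j\wedge\omega_i$$

with smooth coefficients. The same identity for $\omega_i+\omega_l$ gives

$$0=\omega_i\wedge d\omega_l+\omega_l\wedge d\omega_i=\sum_{j\ne i,l}(b_{lj}-b_{ij})\,\omega_i\wedge\omega_j\wedge\omega_l.$$

So $b_{ij}=b_j$ does not depend on $i$, and $d\omega_i=\sigma\wedge\omega_i$ with $\sigma=\sum_jb_j\omega_j$. Differentiating again gives $d\sigma\wedge\omega_i=0$ for all $i$. Since $kd\ge3$, this forces $d\sigma=0$.

Write $\sigma=-d\log\lambda$ with $\lambda>0$. Every form $\lambda\omega_i$ is then closed, so $\lambda K^{-1}$ is the Jacobian of a map. It is symmetric, so that map is a gradient $\nabla\Phi$. ∎

### B.4 The two-layer dynamics

Write $g=g(Z)$ and

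$$W=\begin{pmatrix}U\\V^\top\end{pmatrix},\qquad \hat g=\begin{pmatrix}0&g\\g^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_k&0\\0&-I_d\end{pmatrix}.$$

Training reads $\dot W=-\hat gW$. Thus $W=RW_0$, where $\dot R=-\hat gR$ and $R(0)=I$. Since $\hat gJ+J\hat g=0$, we have $R^\top JR=J$ at all times.

Let $\bar Z$ be the upper right block of $\alpha RR^\top$. Put $\epsilon_m=\|W_0W_0^\top-\alpha I\|$, which tends to $0$ in probability by the law of large numbers.

**Lemma 5.** *The diagonal blocks of $\alpha RR^\top$ are the matrices $P$ and $Q$ of (5), evaluated at $\bar Z$. Moreover,*

$$\bar Z(0)=0,\qquad \dot{\bar Z}=-K_{\bar Z}\,g(Z),\qquad \|Z-\bar Z\|\le C\epsilon_m(1+\|\bar Z\|),$$

*where $C$ depends only on $k$, $d$ and $\alpha$.*

*Proof.* The identity $R^\top JR=J$ implies $RJR^\top=J$. So $M=\alpha RR^\top$ satisfies $MJM=\alpha^2J$. The diagonal blocks of this equation are

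$$M_{11}^2=\alpha^2I+\bar Z\bar Z^\top,\qquad M_{22}^2=\alpha^2I+\bar Z^\top\bar Z.$$

Since $M$ is positive definite, $M_{11}=P$ and $M_{22}=Q$. The equation for $\bar Z$ is the upper right block of $\dot M=-\hat gM-M\hat g$. Finally, $Z-\bar Z$ is a block of $R(W_0W_0^\top-\alpha I)R^\top$, and $\|R\|^2=O(\|M\|)=O(1+\|\bar Z\|)$. ∎

The error bound does not grow with time. This is what allows conclusions for all $t$ at finite width.

### B.5 Proof of Proposition 1

**(a)** Almost surely $W_0W_0^\top\succeq cI$ for some $c>0$, and then $WW^\top\succeq cRR^\top$. By Lemma 5 the diagonal blocks of $RR^\top$ dominate the identity. So $UU^\top\succeq cI$ and $V^\top V\succeq cI$ at all times.

Under a fixed control policy, $g=\nabla L$ for the expected total loss $L(Z)$. This gradient is bounded, so solutions exist for all time. We have

$$\dot L=-\langle g,\ UU^\top g+gV^\top V\rangle\le-2c\|\nabla L\|^2.$$

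The loss depends only on the restriction of $Z$ to the span of the visited observations. As a function of that restriction it is coercive, has a positive definite Hessian, and has minimum $0$. It is therefore strongly convex on its initial sublevel set. There $\|\nabla L\|^2\ge c'L$ for some $c'>0$, so $L$ decays exponentially.

**(b)** We use the time change that Azulay et al. [2] introduced for networks with one output. Here $Z$ is a row vector. Put $s=(\alpha^2+\|Z\|^2)^{1/2}$. The operator $K_Z$ has eigenvalue $2s$ along $Z$, and $s+\alpha$ on the orthogonal complement.

Let $\Phi$ be the radial function with $\nabla\Phi=Z/\sqrt{s+\alpha}$. The corresponding eigenvalues of its Hessian are $\sqrt{s+\alpha}/(2s)$ and $1/\sqrt{s+\alpha}$. Thus $K=\sqrt{s+\alpha}\,(\nabla^2\Phi)^{-1}$. The non-increasing function $D$ of B.3 grows like $\|Z\|^{3/2}/3$, so trajectories are bounded. Theorem 3 applies. ∎

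### B.6 Proof of Theorem 4

Use the geometry (5), and put $\rho=\varepsilon/4$.

**Step 1: $\omega\wedge d\omega$ vanishes nowhere on $\Omega$.** For a constant matrix $\xi$, consider the vector field $X_\xi=P\xi+\xi Q$. The derivatives of $P$ and $Q$ along it are $\xi Z^\top+Z\xi^\top$ and $\xi^\top Z+Z^\top\xi$. Indeed, by $PZ=ZQ$ these solve the differentiated forms of $P^2=\alpha^2I+ZZ^\top$ and $Q^2=\alpha^2I+Z^\top Z$, whose solutions are unique. It follows that

$$[X_\xi,X_\zeta]=Z(\xi^\top\zeta-\zeta^\top\xi)+(\zeta\xi^\top-\xi\zeta^\top)Z.$$

Put $H=K_Z^{-1}E$. Since $\omega(X_\xi)=\langle E,\xi\rangle$ and $K$ is symmetric,

$$d\omega(X_\xi,X_\zeta)=\langle K\xi,\zeta\rangle-\langle K\zeta,\xi\rangle-\omega([X_\xi,X_\zeta])=-\langle H,[X_\xi,X_\zeta]\rangle.$$

Take $\xi=ay^\top$ and $\zeta=ay'^\top$ for a unit vector $a\in\mathbb R^k$. Then

$$d\omega(X_\xi,X_\zeta)=\langle Hy,Zy'\rangle-\langle Hy',Zy\rangle.\tag{6}$$

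For $y\in\ker Z$ we have $Qy=\alpha y$, so $PH+HQ=E$ gives $(P+\alpha I)Hy=-Z^*y$. On $\Omega$, the matrix $Z$ has rank $k$ and $Z^*$ maps $\ker Z$ onto $\mathbb R^k$. Hence $y\mapsto(Zy,Hy)$ maps onto $\mathbb R^{2k}$, and the antisymmetric form (6) in $(y,y')$ has rank $2k\ge4$.

Restriction to a hyperplane lowers this rank by at most $2$. So (6) is non-zero for some $y,y'$ with $\langle a,Ey\rangle=\langle a,Ey'\rangle=0$. The corresponding vectors $X_\xi$ and $X_\zeta$ lie in $\ker\omega$, which proves the claim.

**Step 2: an arc through the initial point.** Since $Z^*$ has rank $k$, we have $Z\in\Omega$ exactly when $Z$ maps $\ker Z^*$ onto $\mathbb R^k$. In particular $0\notin\Omega$, so the initial point needs separate treatment.

Choose orthonormal $y_1,\dots,y_k\in\ker Z^*$. Choose $x_1',\dots,x_k'$ orthogonal to $\ker Z^*$ such that the vectors $Z^*x_i'$ are a small multiple of a basis, and put $x_i=x_i'+y_i$. By (1), the vectors $e_i=\nabla\ell(0,Z^*x_i)$ are independent, and $\ell_Z(x_i)<\rho$ for $Z$ near $0$.

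Define $v_0(Z)=-K_Z\sum_iG_Z(x_i)$. Near $0$ this field lies in $-K_ZC_\rho(Z)$ and satisfies $\omega(v_0)<0$. Also $v_0(0)y_i=-2\alpha e_i$. Its trajectory $c_0(t)=tv_0(0)+O(t^2)$ is therefore admissible on a short interval $[-t_0,t_0]$, and lies in $\Omega$ for $0<|t|\le t_0$.

**Step 3: the loop.** The complement of $\Omega$ is given by rank deficiency of a $k\times(d-k)$ matrix. It is a closed finite union of submanifolds of codimension at least $d-2k+1\ge2$. So $\Omega$ meets every open ball in a dense connected set.

Split $Z^\circ|_{[0,1]}$ into finitely many consecutive pieces, each contained in an open ball of radius $\varepsilon/8$. Consecutive balls overlap, and the first and last contain $0$. Shrink $t_0$ so that these two balls contain $c_0([-t_0,t_0])$.

Choose a point of $\Omega$ in each overlap. By Step 1 and Lemma 4, an admissible curve in $\Omega$ runs from $c_0(t_0)$ through these points to $c_0(-t_0)$, staying in the successive balls. Close it up with $c_0$, and apply the smoothing step away from a short arc around $0$.

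We obtain a smooth embedded closed admissible curve $c$. It has $c(0)=0$, coincides with $c_0$ near that point, and otherwise lies in $\Omega$. After a continuous monotone change of parameter it is within $\varepsilon/3$ of $Z^\circ$.

**Step 4: the MDP.** In tubular coordinates $(\phi,y)$ around $c$, put

$$u=\psi(\phi)\,v_0+(1-\psi(\phi))\,\partial_\phi.$$

Here $0\le\psi\le1$ is a smooth function that equals $1$ near $\phi=0$ and is supported where $c=c_0$. Then $c$ is a periodic orbit of $u$. Let $v$ be given by Lemma 3, using an arc outside the support of $\psi$.

On a thin enough tube, $v(Z)\in-K_ZC_\rho(Z)$. Indeed, $v_0$ lies in this convex cone over the support of $\psi$. Over the support of $1-\psi$, the tube lies in $\Omega$ and $\omega(\partial_\phi)<0$, so Lemma 2 applies. Over the modified arc $v=u$ on $c$, so $\omega(v)<0$ nearby, and Lemma 2 applies again.

Take $\mathcal T'$, $\mathcal T$ and $\delta$ from Lemma 3, with a tube this thin and accuracy at most $\varepsilon/3$. Theorem 1, applied to $\Gamma=-K_Z^{-1}v$ on $\mathcal T$, gives an MDP with

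$$\|-K_Zg(Z)/T-v(Z)\|\le\delta/2\quad\text{and}\quad\bar\ell(Z)\le\varepsilon/2\qquad\text{on }\mathcal T.\tag{7}$$

Nothing so far depends on $m$ or on the initialisation.

**Step 5: gradient flow.** The path $\bar Z$ of Lemma 5 starts at $c(0)$. While it is in $\mathcal T$, we have $\|Z-\bar Z\|=O(\epsilon_m)$. The function $g$ is uniformly continuous near $\mathcal T$. So if $\epsilon_m$ is small, (7) gives $\|\dot{\bar Z}/T-v(\bar Z)\|\le\delta$.

By Lemma 3, applied in the time $Tt$, the path $\bar Z$ stays in $\mathcal T'$ forever. It remains within $\varepsilon/3$ of $c(\phi)$, where $\phi$ increases from $0$ to $\infty$. For small $\epsilon_m$ we also have $\|Z-\bar Z\|\le\varepsilon/3$ and, by continuity, $\bar\ell(Z)\le\varepsilon$. Together with Step 3, this proves (i).

**Step 6: stochastic gradient descent.** Let $g_j$ be the gradient with respect to $Z$ of the $j$-th sampled episode. Its conditional mean is $g(Z_j)$, and $W_{j+1}=(I-\eta_j\hat g_j)W_j$. Put $S=\sum_j\eta_j^2$ and define

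$$R_0=I,\qquad R_{j+1}=\exp(-\eta_j\hat g_j)R_j.$$

Then $R_j^\top JR_j=J$, and we define $\bar Z_j$ from $R_j$ as before.

Stop at the first $j$ with $\bar Z_j\notin\mathcal T$ or $\|Z_j-\bar Z_j\|>1$. Before that time, $g_j$, $R_j$ and $R_j^{-1}=JR_j^\top J$ are bounded independently of $m$. Hence

$$R_{j+1}^{-1}W_{j+1}=\big(I+O(\eta_j^2)\big)R_j^{-1}W_j.$$

For small $S$ it follows that $W_j=R_j(I+O(S))W_0$. Thus $\|Z_j-\bar Z_j\|=O(S+\epsilon_m)$, up to and including the stopping time. Expanding the exponential also gives

$$\bar Z_{j+1}=\bar Z_j-\eta_jK_{\bar Z_j}g(Z_j)+\xi_j,$$

where $\xi_j$ is a martingale difference of size $O(\eta_j)$ plus a term of size $O(\eta_j^2)$. By Doob's inequality, with probability $1-O(\sqrt S)$ all stopped partial sums of the $\xi_j$ have size $O(S^{1/4})$.

On this event, let $Y$ interpolate the points $\bar Z_j-\sum_{i<j}\xi_i$ linearly, at the times $Tt_j$. If $S$ and $\epsilon_m$ are small, then (7) and uniform continuity give $\|\dot Y-v(Y)\|\le\delta$ up to the stopping time. By Lemma 3, $Y$ stays in $\mathcal T'$.

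Both $\bar Z_j$ and $Z_j$ are within $O(S^{1/4}+\epsilon_m)$ of $Y(Tt_j)$. For small $S$ and $\epsilon_m$, neither stopping condition can therefore ever be met. Since $t_j\to\infty$, the estimates of Step 5 now prove (ii). ∎
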